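# Sharp Bounds on the Cost of Algorithmic Recourse under In-Context Learning

Claude

*Autonomous unpublished manuscript*

## Abstract

When a tabular decision is made by in-context learning (ICL), the effort needed to overturn it depends on a randomly drawn context. For a trained linear self-attention model, Dong et al. (2026) bounded this recourse cost with probability $1-\delta$. Their bound requires long prompts, has leading factor $2\ln(4/\delta)$, and converges at rate $\sqrt{\ln(d/\delta)/M}$ for $M$ demonstrations with $d$ features. In this work, we determine the $(1-\delta)$-quantile of the cost, which is the best possible bound of this kind. A variational formula gives the quantile up to absolute constants for every dimension, covariance, prompt length and regularization strength. Once an explicit effective sample size $n$ exceeds a constant multiple of $\ln(e/\delta)$, a closed-form expression gives it with relative error $O(\ln(e/\delta)/n)$, and both the condition and the error are optimal in order. In particular, the convergence rate is $1/M$, and we compute its exact coefficient. The closed-form result extends to sparse, monotone and $\ell_1$ recourse. It also shows that the required context length can grow linearly in $d$, even when recourse is restricted to a few features.

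## 1 Introduction

A person who receives an adverse automated decision, such as a refused loan, needs to know what change would reverse it. Algorithmic recourse supplies such a change (Wachter et al., 2017; Ustun et al., 2019). The advice is useful only when it is affordable, so guarantees on its cost are a basic goal of the theory.

Tabular predictors now often rely on in-context learning (Hollmann et al., 2025). Their decision boundary is computed from the demonstrations in the prompt, and the cost of crossing it is therefore random. Dong et al. (2026) analyzed this cost for a linear self-attention model pre-trained on prompts of length $N$ and given $M$ test demonstrations. Their main result (Theorem 4.6 there) states that, for sufficiently large $N$ and $M$, with probability at least $1-\delta$,

$$
\|\delta^*_{\rm ICL}\|^2\le 2\ln\frac4\delta\left[\mathcal A+\frac{\mathcal B}{N}+\mathcal C_0\sqrt{\frac{\ln(2d/\delta)}{M}}+O(N^{-2}+M^{-1})\right].\tag{1}
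$$

Here $\delta^*_{\rm ICL}$ is the optimal perturbation, and the coefficients are recalled in Section 4.1. To our knowledge, (1) is the best available bound for this problem.

The bound leaves several questions open. It has no matching lower bound, so neither its leading factor nor its rate is known to be correct. It does not cover short prompts or prompts with fewer demonstrations than features. Its remainder also has an unspecified dependence on $d$.

In this work, we answer these questions in the same model. Our contributions are the following.

- **Matching bounds in every regime.** We determine the cost quantile up to absolute constants, without assumptions on $M$, $N$, $d$ or the conditioning of the covariance (Theorem 4.2). We do the same for each fixed individual.
- **The sharp constant and rate.** We replace $2\ln(4/\delta)$ by the exact chi-squared quantile and remove the $M^{-1/2}$ term. The resulting estimate is two-sided and non-asymptotic (Theorem 4.4), and we identify the exact $1/M$ coefficient (Theorem 4.6).
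- **Actionability constraints.** We extend the sharp estimate to any cost norm and any closed cone of admissible actions (Theorem 4.9). This covers immutable features, monotone features and the best choice of $k$ features.

## 2 Related Work

**Algorithmic Recourse.** We use the objective of Wachter et al. (2017), whose minimizer for linear scores appears in Pawelczyk et al. (2022). Ustun et al. (2019) bound the expected cost for a fixed linear classifier, and Upadhyay et al. (2021) bound the extra cost of robustness to model shifts. The closest work is Dong et al. (2026), to whom the problem and the coefficients $\mathcal A,\mathcal B$ are due. They prove (1) by combining a Gaussian tail bound for the query with matrix concentration for the context. We work with the joint law of the two instead.

**Theory of ICL.** Zhang et al. (2024) identify the limit of gradient flow for linear self-attention and compute its mean squared prediction error. Lu et al. (2024) study high-dimensional linear attention through an equivalent Gaussian representation of the prompt. Our Lemma 4.1 uses a representation of this type, which is standard for a Wishart matrix applied to a vector (see Bodnar et al., 2015).

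**Ratios and Scale Mixtures.** Butler and Paolella (2008) show that saddlepoint approximations for a ratio of Gaussian quadratic forms keep a bounded relative error in the tail when the matrices are fixed. Our constants do not depend on the matrices. The cancellation of an $M^{-1/2}$ term under averaging is familiar from scale mixtures (Fujikoshi, 1988) and prediction limits (Barndorff-Nielsen and Cox, 1996). Our proofs also borrow Cramér's change of measure, the conditioning argument of Csiszár (1984), the fourth moment method (Berger, 1997), and descent within a Dikin ellipsoid (Nesterov and Nemirovskii, 1994).

## 3 Preliminaries

**Algorithmic Recourse.** Given a score $f$ and an instance $x\in\mathbb R^d$, the optimal perturbation minimizes $f(x+a)^2+\lambda\|a\|^2$ over $a\in\mathbb R^d$. For $f(x)=x^\top v$, setting the gradient to zero gives

$$
\delta^*=-\frac{x^\top v}{\lambda+\|v\|^2}\,v.\tag{2}
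$$

We call $\|\delta^*\|^2$ the cost. The value $\lambda=0$ denotes the limit $\lambda\downarrow0$, which is the projection onto the decision boundary. The cost is largest in this limit, and this is the case analyzed in the proof of (1).

**In-context Learning.** Consider a single linear self-attention layer trained on the population squared loss. Each training prompt has $N$ examples, with covariates from $\mathcal N(0,\Lambda)$ and noiseless linear labels whose weight vector is drawn from $\mathcal N(0,I)$. Zhang et al. (2024, Theorem 4.1) prove that gradient flow from their small balanced initialization converges to a global minimizer. On a context $\mathcal C=\{(x_i,y_i)\}_{i=1}^M$, this minimizer predicts

$$
f_{\mathcal C}(x)=x^\top v,\qquad v=\Gamma^{-1}\frac1M\sum_{i=1}^My_ix_i,\qquad \Gamma=\Big(1+\frac1N\Big)\Lambda+\frac{\operatorname{tr}\Lambda}{N}I.\tag{3}
$$

We also allow $N=\infty$, meaning $\Gamma=\Lambda$.

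**Notation.** The $(1-\delta)$-quantile of $X$ is $\inf\{t:\Pr(X>t)\le\delta\}$. We write $Z$ for a standard normal variable, $\chi_\delta$ for the $(1-\delta)$-quantile of $Z^2$, and $L=\ln(e/\delta)$. The letters $c,C$ denote positive absolute constants that may change between occurrences. The condition number of $\Lambda$ is $\operatorname{cond}(\Lambda)$.

## 4 Theoretical Analysis

We begin with the exact law of the cost. From it we derive bounds valid in every regime, then sharp constants, and finally guarantees under actionability constraints. Proofs are in Appendix A.

### 4.1 Problem Setup

**Test Prompt.** Fix $\Lambda\succ0$ and a task $w\ne0$. The covariates $x_1,\dots,x_M$ and the query $x$ are independent $\mathcal N(0,\Lambda)$ vectors, and $y_i=w^\top x_i$. Let $\delta^*_{\rm ICL}$ be given by (2) and (3). Our object of study is

$$
q_\delta=\text{the }(1-\delta)\text{-quantile of }\|\delta^*_{\rm ICL}\|^2 .
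$$

As in the proof of (1), the probability covers both the demonstrations and the query. Thus $q_\delta$ is the smallest number that can stand on the right side of (1).

**Geometric Quantities.** The coefficients in (1) are

$$
\mathcal A=\frac{w^\top\Lambda w}{\|w\|^2},\qquad 
\mathcal B=2\operatorname{tr}(\Lambda)\left[\frac{(w^\top\Lambda w)(w^\top\Lambda^{-1}w)}{\|w\|^4}-1\right],
$$

and $\mathcal C_0$ depends on $\|\Lambda\|_{\rm op}$, $\|\Lambda w\|$ and $\|\Gamma^{-1}\|_{\rm op}$. We further define

$$
\sigma^2=w^\top\Lambda w,\quad u=\frac{\Lambda^{1/2}w}{\sigma},\quad G=\Gamma^{-1}\Lambda^{1/2},\quad P=G^\top\Lambda G,\quad K=G^\top G,
$$

$$
V_0=I+(M-1)uu^\top,\qquad m(B)=\operatorname{tr}(BV_0)=\operatorname{tr}B+(M-1)u^\top Bu.
$$

For $V\succeq0$ with $u^\top Vu>0$, let

$$
\mathcal R(V)=\frac{\operatorname{tr}(PV)}{\operatorname{tr}(KV)}\left(1+\frac{\lambda M^2}{\sigma^2\,(u^\top Vu)\operatorname{tr}(KV)}\right)^{-2}.\tag{4}
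$$

Its value at $V_0$ sets the typical scale of the cost:

$$
\mathcal R_0=\mathcal R(V_0)=\mathcal A_{M,N}\left(1+\frac{\lambda M}{\sigma^2m(K)}\right)^{-2},\qquad \mathcal A_{M,N}=\frac{m(P)}{m(K)}.
$$

### 4.2 Matching Bounds on the Optimal Recourse Cost

The whole context enters the cost through one $d$-dimensional vector.

**Lemma 4.1 (Exact Law of the Cost).** *There are independent $Z\sim\mathcal N(0,1)$, $Q\sim\chi^2_M$ and $g\sim\mathcal N(0,I-uu^\top)$ such that, with $h=\sqrt Q\,u+g$,*

$$
v=\frac{\sigma\sqrt Q}{M}\,Gh,\qquad \|\delta^*_{\rm ICL}\|^2=Z^2\,\mathcal R(hh^\top),\qquad \mathbb E\,hh^\top=V_0 .
$$

A large cost can come from an unusual query or an unusual context. To measure how unusual a context is, define for $V\succ0$

$$
\mathcal J(V)=\frac12\left[\operatorname{tr}(V-V_0)-\ln\frac{\det V}{M}-(M-1)\ln\frac{u^\top Vu}{M}\right].
$$

This function is convex and nonnegative, and it vanishes only at $V_0$.

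**Theorem 4.2 (Matching Upper and Lower Bounds).** *Let $d,M,N\ge1$, $\Lambda\succ0$, $w\neq0$, $\lambda\ge0$ and $\delta\in(0,1/2]$ be arbitrary. Then*

$$
c\,\mathcal U\le q_\delta\le\frac73\,\mathcal U,\qquad\text{where}\qquad \mathcal U=\sup_{V\succ0}\ \mathcal R(V)\,\big[L-\mathcal J(V)\big].\tag{5}
$$

*Moreover, $L\,\mathcal R_0\le\mathcal U\le C\,\mathcal R_0\,\delta^{-2}$.*

*For a fixed individual $x\ne0$, let $q_\delta(x)$ be the quantile over the demonstrations alone, and let $\mathcal R_x$ be (4) with $P$ replaced by $G^\top xx^\top G$. Then*

$$
c\,\mathcal U_x\le q_\delta(x)\le\mathcal U_x,\qquad\text{where}\qquad \mathcal U_x=\sup\{\mathcal R_x(V):\mathcal J(V)\le L\}.
$$

**Remark 4.3.** Formula (5) divides the confidence budget $L$ between the context, which uses $\mathcal J(V)$, and the query, which uses the rest. The supremum involves only three free parameters. Indeed, $\mathcal R$ depends on three linear functionals of $V$, and the Lagrange condition for minimizing $\mathcal J$ with these held fixed is $V^{-1}=I+s_1P+s_2K+s_3uu^\top$. The constant $c$ given by our proof is very small, and we have not optimized it.

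### 4.3 Sharp Constant and Optimal Rate

When the context concentrates, the constants can be determined exactly. Define the effective sample size $n$ by

$$
n_0=\min\left\{\frac{m(P)}{\|P\|_{\rm op}},\frac{m(K)}{\|K\|_{\rm op}}\right\},\qquad 
n=\begin{cases}n_0,&\lambda=0,\\ \min\{n_0,M\},&\lambda>0.\end{cases}
$$

**Theorem 4.4 (Sharp High-Probability Bound).** *There is an absolute constant $C$ such that, whenever $\delta\in(0,1/2]$ and $n\ge CL$,*

$$
\left|\frac{q_\delta}{\chi_\delta\,\mathcal R_0}-1\right|\le\frac{CL}{n}.\tag{6}
$$

*For every $N$, we have $n_0\ge(M+d-1)/\operatorname{cond}(\Lambda)^2$.*

To put this in the form of (1), let

$$
\tau=\frac{\operatorname{tr}\Lambda}{N+1},\qquad \mathcal A_N=\frac{u^\top Pu}{u^\top Ku},\qquad \mathcal H_N=\frac{\operatorname{tr}P}{\operatorname{tr}K},\qquad d_{\rm eff}=\frac{\operatorname{tr}K}{u^\top Ku}.
$$

**Corollary 4.5 (Explicit Upper Bound).** *Let $\delta\in(0,1/2]$ and $n_0\ge CL$. For every $N\ge1$ and $\lambda\ge0$, with probability at least $1-\delta$,*

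$$
\|\delta^*_{\rm ICL}\|^2\le\chi_\delta\Big(1+\frac{CL}{n_0}\Big)\left[\mathcal A+\frac{\mathcal B}{N+1}\Big(1+\frac{\tau\,w^\top\Lambda^{-1}w}{2\|w\|^2}\Big)+\frac{d_{\rm eff}\,(\mathcal H_N-\mathcal A_N)}{M-1+d_{\rm eff}}\right].
$$

For long prompts, the inequality (1) can be replaced by an equality.

**Theorem 4.6 (Exact Expansion).** *Fix $\Lambda$, $w$ and $\delta\in(0,1)$, and let $\lambda=0$. As $M,N\to\infty$,*

$$
q_\delta=\chi_\delta\left[\mathcal A+\frac{\mathcal B}{N}+\frac{\mathcal D}{M}+O(N^{-2}+M^{-2})\right],\tag{7}
$$

*where*

$$
\mathcal D=\mathcal A\left[d-\mathcal A\operatorname{tr}(\Lambda^{-1})+\frac{(1+\chi_\delta)\,\mathcal B}{2\operatorname{tr}\Lambda}\right].
$$

*More generally, keep the query Gaussian and draw the demonstrations i.i.d. from any fixed law with $\mathbb E\|y_1x_1\|^4<\infty$ and $w:=\Lambda^{-1}\mathbb E[y_1x_1]\ne0$. Then (7) holds with $\mathcal D$ given by (15). The implied constant depends on the fixed quantities.*

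Without the condition $n\ge CL$, the dependence on $\delta$ can be polynomial.

**Proposition 4.7 (Heavy Tails).** *For all integers $1\le k\le M$ and all $\delta\in(0,1/2]$, there is an instance with $\lambda=0$, $N=\infty$ and $k\le n\le k+1$ such that*

$$
q_\delta\ge c\,\mathcal R_0\max\{L\,\delta^{-1/k},\ \delta^{-2/k}\}.
$$

**Remark 4.8.** These results are optimal in four respects.

1. *Leading factor.* Since $\chi_\delta\le2\ln(1/\delta)$, expansion (7) implies (1) with $\mathcal C_0=0$. No factor smaller than $\chi_\delta$ is valid. At $\delta=0.05$ the factor drops from $8.76$ to $3.84$.
2. *Rate.* The correction due to the test context has exact order $1/M$ whenever $\mathcal D\neq0$. The expansion also covers noisy, nonlinear and binary labels.
3. *Error term.* For $N=\infty$ and $\lambda=0$, expansion (7) shows that the left side of (6) is $(1+\chi_\delta)\mathcal B/(2M\operatorname{tr}\Lambda)+O(M^{-2})$. This has order $L/n$ for fixed $\Lambda$ and $w$ with $\mathcal B>0$.
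4. *Range of validity.* By Proposition 4.7, the ratio $q_\delta/(\chi_\delta\mathcal R_0)$ can diverge when $L/n\to\infty$. The two extremes $L\mathcal R_0$ and $\mathcal R_0\delta^{-2}$ in Theorem 4.2 are attained up to constants for every $M$. The first occurs at $\Lambda=I$, $\lambda=0$, and the second in Proposition 4.7 with $k=1$.

### 4.4 Recourse under Actionability Constraints

Let the admissible actions form a closed cone $\Omega\neq\{0\}$, not necessarily convex, and measure effort in any norm $\|\cdot\|_\circ$. Immutability ($a_j=0$), monotonicity ($a_j\ge0$), sparsity ($\|a\|_0\le k$) and their combinations all have this form. For a rejected individual, meaning $f_{\mathcal C}(x)<0$, the cost is

$$
\inf\{\|a\|_\circ^2:\ a\in\Omega,\ f_{\mathcal C}(x+a)\ge0\},
$$

with $\inf\emptyset=\infty$. Let $q^\Omega_\delta$ be its $(1-\delta)$-quantile conditional on rejection. With maxima over $\{a\in\Omega:\|a\|_\circ\le1\}$, define

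$$
F(z)=\max_a a^\top Gz,\qquad \ell_\Omega=\max_a\|G^\top a\|,\qquad n_\Omega=\min\left\{\frac{m(P)}{\|P\|_{\rm op}},\frac{\mathbb EF(h)^2}{\ell_\Omega^2}\right\}.
$$

**Theorem 4.9 (Sharp Bound under Constraints).** *If $\delta\in(0,1/2]$ and $n_\Omega\ge CL$, then*

$$
\left|\frac{q_\delta^\Omega}{\chi_\delta\,m(P)/\mathbb EF(h)^2}-1\right|\le\frac{CL}{n_\Omega}.
$$

*In all cases, $\mathbb EF(h)^2\ge M\,F(u)^2$.*

### 4.5 Discussions

The explicit terms in (1) suggest that dimension has a logarithmic effect, that longer contexts lower the cost, and that searching in a small subspace reduces the effect of dimension. The two-sided results let us test each suggestion. We take $\lambda=0$ throughout.

**The required context length can be linear in $d$.** Let $\Lambda=\operatorname{diag}(1,2,\dots,2)$, $w=e_1$ and $N=\infty$. Then $\mathcal A=1$, $\mathcal B=0$, $n\ge M$, and the three norms that determine $\mathcal C_0$ do not depend on $d$. For $M\ge CL$, Theorem 4.4 gives

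$$
q_\delta=\chi_\delta\Big(1+\frac{d-1}{2M+d-1}\Big)\big(1+O(L/M)\big).
$$

If $\ln d\ll M\ll d$, then $q_{0.01}\to2\chi_{0.01}\approx13.27$. The explicit terms of (1) tend to the smaller value $2\ln400\approx11.98$. Hence either the remainder in (1) or its threshold for large $M$ must carry a factor of order $d$.

**Longer contexts can raise the cost.** As $M$ grows, $\mathcal A_{M,N}$ moves monotonically from $\mathcal H_N$ to $\mathcal A_N$. For $N=\infty$, the starting value is the harmonic mean of the eigenvalues of $\Lambda$. The limit $\mathcal A$, averaged over $w\sim\mathcal N(0,I)$, is their arithmetic mean, which is at least as large. If $w$ is a top eigenvector of a non-scalar $\Lambda$, then $\mathcal D<0$ and the quantile approaches its limit from below.

**Sparse recourse can introduce a dependence on $d$.** Let $\Lambda=I$, let $w$ have at most $k$ nonzero entries, and use the Euclidean norm. The unrestricted cost is exactly $Z^2$ for all $M$, $N$ and $d$. Now allow only a fixed set of $k$ features containing the support of $w$. For $M\ge CL$, Theorem 4.9 gives

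$$
q^\Omega_\delta=\chi_\delta\,\frac{M+d-1}{M+k-1}\,\big(1+O(L/M)\big).
$$

If the best $k$ features are instead chosen for each context, then $F(h)^2/\ell_\Omega^2\le2Q+2k\|g\|_\infty^2$. Jensen's inequality gives $\mathbb E\|g\|^2_\infty\le4\ln\sum_j\mathbb Ee^{g_j^2/4}\le4\ln(2d)$. Therefore

$$
q_\delta^\Omega\ge c\,\chi_\delta\,\frac{M+d}{M+k\ln(2d)}.
$$

Under the true linear model, both restricted problems have quantile $\chi_\delta$. Matching this within a constant factor thus requires $M+k\ln(2d)\gtrsim d$. This conclusion concerns the cost of recourse. It does not contradict the query savings that Dong et al. (2026) report for subspace search.

## 5 Conclusion

We determined the high-probability cost of recourse for the trained linear self-attention model. The characterization holds up to absolute constants in every regime, and it has the exact constant and the optimal error once the context concentrates. The analysis is limited to one attention layer and continuous, unbounded actions. Deeper models, discrete features and box constraints remain open.

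## A Omitted Proofs

Throughout, $T(t)=\Pr(Z^2>t)$. Craig's formula $T(t)=\frac2\pi\int_0^{\pi/2}e^{-t/(2\sin^2\phi)}\,d\phi$ and the bound on the normal density give

$$
\tfrac12e^{-t}\le T(t)\le e^{-t/2},\qquad \Pr(Z^2\le\varepsilon^2)\le\varepsilon.\tag{8}
$$

### A.1 Proof of Lemma 4.1

Write $\Lambda^{-1/2}x_i=a_iu+g_i$, where the $a_i\sim\mathcal N(0,1)$ and $g_i\sim\mathcal N(0,I-uu^\top)$ are independent. Then $y_i=\sigma a_i$. Put $Q=\sum_ia_i^2$ and $g=Q^{-1/2}\sum_ia_ig_i$. Given $(a_i)$, the vector $g$ has law $\mathcal N(0,I-uu^\top)$, so it is independent of $(a_i)$. Moreover,

$$
\sum_iy_ix_i=\sigma\Lambda^{1/2}\big(Qu+\sqrt Q\,g\big),
$$

which gives the formula for $v$.

The variable $Z=x^\top v/\sqrt{v^\top\Lambda v}$ is standard normal given the context, and hence independent of it. By (2),

$$
\|\delta^*_{\rm ICL}\|^2=Z^2\,\frac{v^\top\Lambda v}{\|v\|^2}\Big(1+\frac{\lambda}{\|v\|^2}\Big)^{-2}.
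$$

This equals $Z^2\mathcal R(hh^\top)$ because $Q=(u^\top h)^2$. Finally, $\mathbb Ehh^\top=Muu^\top+I-uu^\top=V_0$. ∎

### A.2 Proof of Theorem 4.2

Let $\mu_u$ be the law of $h$. Its density is $c_{M,d}\,(u^\top h)^{M-1}e^{-\|h\|^2/2}$ on $\{u^\top h>0\}$. For $\Sigma\succ0$, put $u'=\Sigma^{1/2}u/\|\Sigma^{1/2}u\|$, and let $\nu_\Sigma$ be the law of $\Sigma^{1/2}h'$ with $h'\sim\mu_{u'}$. A change of variables gives

$$
\frac{d\nu_\Sigma}{d\mu_u}(h)=(\det\Sigma)^{-1/2}(u^\top\Sigma u)^{-(M-1)/2}\exp\Big(\tfrac12h^\top(I-\Sigma^{-1})h\Big).\tag{9}
$$

**Lemma A.1 (Moment Matching).** *For every $V\succ0$ there is $\Sigma\succ0$ such that $\nu_\Sigma$ has second moment matrix $V$. The logarithm of (9) has mean $\mathcal J(V)$ under any law on $\{u^\top h>0\}$ with second moment matrix $V$.*

*Proof.* Take

$$
\Sigma=V-\frac{M-1}{M}\,\frac{Vuu^\top V}{u^\top Vu}.
$$

The matrix $V^{-1/2}\Sigma V^{-1/2}$ has eigenvalues $1,\dots,1,1/M$. So $\Sigma\succ0$ and $\det\Sigma=\det V/M$. Also $\Sigma u=Vu/M$. The second moment of $\nu_\Sigma$ is therefore

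$$
\Sigma+(M-1)\frac{\Sigma uu^\top\Sigma}{u^\top\Sigma u}=V.
$$

In particular, $\operatorname{tr}(\Sigma^{-1}V)=d+M-1=\operatorname{tr}V_0$. Substituting these values in the logarithm of (9) proves the second claim. ∎

**Lemma A.2 (Quadratic Forms).** *Let $h\sim\nu_\Sigma$ and $X=h^\top Bh$ with $B$ symmetric.*

1. *If $B\succeq0$, $B\ne0$ and $\varepsilon\in(0,1)$, then $\varepsilon^2\le X/\mathbb EX\le\varepsilon^{-2}$ with probability at least $1-3\varepsilon$.*
2. *For every $B$, $\Pr(X\le\mathbb EX)\ge p_0:=1/2000$.*

*Proof.* Replacing $B$ by $\Sigma^{1/2}B\Sigma^{1/2}$ and $u$ by $u'$, we may assume $h\sim\mu_u$. Then $\mathbb EX=m(B)$. Integrating (9) shows that, whenever $I-tB\succ0$,

$$
\mathbb Ee^{tX/2}=\det(I-tB)^{-1/2}\big(u^\top(I-tB)^{-1}u\big)^{(M-1)/2}.\tag{10}
$$

*Part 1.* Scale $B$ so that $m(B)=\varepsilon^{-2}$, and put $s=\operatorname{tr}B$. We have $\det(I+B)\ge1+s$ and $(I+B)^{-1}\preceq I-B/(1+s)$. By (10) and Bernoulli's inequality,

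$$
\big(\mathbb Ee^{-X/2}\big)^{-2}\ge(1+s)\Big(1-\frac{u^\top Bu}{1+s}\Big)^{-(M-1)}\ge1+m(B).
$$

Hence $\Pr(X\le1)\le\sqrt e\,\varepsilon$. Markov's inequality bounds the upper tail by $\varepsilon^2$, and $\sqrt e\,\varepsilon+\varepsilon^2\le3\varepsilon$.

*Part 2.* Assume $B\ne0$ and scale it so that $m(B^2)=1$. Then $\|B\|_{\rm op}\le1$. Let $Y=X-\mathbb EX$. The coefficient of $t^2$ in the logarithm of (10) gives

$$
\mathbb EY^2=2\operatorname{tr}B^2+(M-1)\big(4u^\top B^2u-2(u^\top Bu)^2\big)\ge2m(B^2)=2.
$$

For $|z|\le1/2$, both $-\ln(1-z)-z$ and $(1-z)^{-1}-1-z$ are at most $2z^2$. Using these bounds and $\ln y\le y-1$ in (10), we get $\ln\mathbb Ee^{tY/2}\le t^2$ for $|t|\le1/2$. Thus $\mathbb E\cosh(Y/4)\le e^{1/4}$, and

$$
\mathbb EY^4\le24\cdot4^4\,(e^{1/4}-1)<2000.
$$

Since $Y$ is centered, Cauchy–Schwarz gives $(\mathbb E|Y|)^2\le4\,\mathbb EY^2\,\Pr(Y\le0)$. Hölder's inequality gives $(\mathbb EY^2)^3\le(\mathbb E|Y|)^2\,\mathbb EY^4$. Therefore $\Pr(Y\le0)\ge(\mathbb EY^2)^2/(4\mathbb EY^4)\ge p_0$. ∎

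We now rewrite $\mathcal R$ and $\mathcal J$. Put $\xi(V)=(\operatorname{tr}PV,\ \operatorname{tr}KV,\ u^\top Vu)$ and $\lambda'=\lambda M^2/\sigma^2$. Then

$$
\mathcal R(V)=\frac{\xi_1}{D(\xi_2,\xi_3)},\qquad D(\xi_2,\xi_3)=\xi_2+\frac{2\lambda'}{\xi_3}+\frac{\lambda'^2}{\xi_2\xi_3^2}.\tag{11}
$$

The function $D$ is convex on $(0,\infty)^2$. If each $\xi_i$ changes by a factor in $[1/\beta,\beta]$, then $\mathcal R$ changes by a factor in $[\beta^{-4},\beta^4]$.

With $j(s)=s-1-\ln s$ and $\widetilde V=V_0^{-1/2}VV_0^{-1/2}$, we also have

$$
2\mathcal J(V)=\operatorname{tr}j(\widetilde V)+(M-1)\,j(u^\top\widetilde Vu).\tag{12}
$$

So $\mathcal J\ge0$, with equality only at $V_0$.

**Lemma A.3 (Two-Sided Tail Estimate).** *Let $R=\mathcal R(hh^\top)$ with $h\sim\mu_u$, and let $c_1=(p_0/18)^8$.*

1. *If $r>0$ and $\Pr(R\ge r)=e^{-\ell}>0$, then some $V\succ0$ has $\mathcal R(V)\ge r$ and $\mathcal J(V)\le\ell$.*
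2. *For every $V\succ0$, $\Pr\big(R\ge c_1\mathcal R(V)\big)\ge\frac{p_0}2e^{-\mathcal J(V)}$.*

*Proof. Part 1.* Let $E=\{R\ge r\}$ and $V=\mathbb E[hh^\top\mid E]$. The conditional law has a density, so $V\succ0$. On $E$, the vector $\xi(hh^\top)$ satisfies $\xi_1\ge rD(\xi_2,\xi_3)$. Jensen's inequality gives $\mathcal R(V)\ge r$. With $\Sigma$ from Lemma A.1, a second use of Jensen's inequality gives

$$
\mathcal J(V)=\mathbb E\Big[\ln\frac{d\nu_\Sigma}{d\mu_u}\,\Big|\,E\Big]\le\ln\frac{\nu_\Sigma(E)}{\mu_u(E)}\le\ell.
$$

*Part 2.* Take $\Sigma$ from Lemma A.1 and $\varepsilon=p_0/18$. Let $E$ be the event that $\ln(d\nu_\Sigma/d\mu_u)\le\mathcal J(V)$ and that all three ratios $\xi_i(hh^\top)/\xi_i(V)$ lie in $[\varepsilon^2,\varepsilon^{-2}]$. The logarithm of (9) is a quadratic form plus a constant. Lemma A.2 therefore gives $\nu_\Sigma(E)\ge p_0-9\varepsilon=p_0/2$. On $E$ we have $R\ge\varepsilon^8\mathcal R(V)$ by (11), and $\mu_u(E)\ge e^{-\mathcal J(V)}\nu_\Sigma(E)$. ∎

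The next lemma converts the constant loss in probability into a constant loss in cost.

**Lemma A.4 (Descent).** *There is an absolute $c_2>0$ such that every $V\succ0$ admits $V'\succ0$ with*

$$
\mathcal J(V')\le\max\{\mathcal J(V)-10,\,0\}\qquad\text{and}\qquad\mathcal R(V')\ge c_2\,\mathcal R(V).
$$

*Proof.* Write $\|H\|_V=\|V^{-1/2}HV^{-1/2}\|_F$ for symmetric $H$. Let $V_1$ minimize $\mathcal J$ on the ellipsoid $\mathcal E=\{U:\|U-V\|_V\le1/2\}$. Every $U\in\mathcal E$ satisfies $V/2\preceq U\preceq3V/2$. Hence $\mathcal R(V_1)\ge\mathcal R(V)/16$.

If $V_0\in\mathcal E$, then $V_1=V_0$. Otherwise $V_1$ lies on the boundary of $\mathcal E$, because $\mathcal J$ is convex with unique minimizer $V_0$. For $U\in\mathcal E$,

$$
\nabla^2\mathcal J(U)[H,H]\ge\tfrac12\operatorname{tr}(U^{-1}HU^{-1}H)\ge\tfrac29\|H\|_V^2 .
$$

Optimality gives $\langle\nabla\mathcal J(V_1),V-V_1\rangle\ge0$. Thus

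$$
\mathcal J(V)\ge\mathcal J(V_1)+\tfrac19\|V-V_1\|_V^2=\mathcal J(V_1)+\tfrac1{36}.
$$

Repeating this step 360 times proves the lemma. ∎

*Proof of Theorem 4.2.*

**Range of $\mathcal U$.** Taking $V=V_0$ gives $\mathcal U\ge L\mathcal R_0$. For general $V$, let $\omega_+$ and $\omega_-$ be the largest and smallest elements of the set consisting of $1$ and the eigenvalues of $\widetilde V$. Then $\omega_-V_0\preceq V\preceq\omega_+V_0$, and (11) gives $\mathcal R(V)\le\mathcal R_0\,\omega_+^4/\omega_-$. By (12) and the inequality $s-5\ln s\ge-4$,

$$
2\mathcal J(V)\ge j(\omega_+)+j(\omega_-)\ge\ln(\omega_+^4/\omega_-)-6.
$$

So $\mathcal R(V)\le\mathcal R_0e^{2\mathcal J(V)+6}$, and $\mathcal U\le\mathcal R_0e^{2L+6}\sup_s se^{-2s}\le e^8\mathcal R_0\delta^{-2}$.

**Upper bound.** We claim that $\Pr(R\ge r)\le\exp(\mathcal U/r-L)$ for every $r>0$. This is clear if the probability is at most $e^{-L}$. If it equals $e^{-\ell}$ with $\ell<L$, then Lemma A.3 gives $\mathcal U\ge r(L-\ell)$, which is the claim. Conditioning on $Z$,

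$$
\Pr\big(Z^2R\ge\tfrac73\,\mathcal U\big)\le e^{-L}\,\mathbb Ee^{3Z^2/7}=\frac{\sqrt7}{e}\,\delta<\delta.
$$

**Lower bound.** Suppose $s>0$ and $s+\mathcal J(V')\le L-10$. By independence, (8) and Lemma A.3,

$$
\Pr\big(Z^2R>c_1s\,\mathcal R(V')\big)\ge\frac{p_0}{4}e^{10-L}=\frac{e^9}{8000}\,\delta>\delta.
$$

We have shown that

$$
s+\mathcal J(V')\le L-10\quad\Longrightarrow\quad q_\delta\ge c_1s\,\mathcal R(V').\tag{13}
$$

Next, apply (8) and Lemma A.2 with $\Sigma=I$ and $\varepsilon=1/25$. They give $\Pr(Z^2R\le\varepsilon^{10}\mathcal R_0)\le10\varepsilon<1/2$, so $q_\delta\ge\varepsilon^{10}\mathcal R_0$. When $L\ge20$, we can also use (13) with $V'=V_0$ and $s=L/2$. Together these give $q_\delta\ge c_3L\mathcal R_0$ for an absolute $c_3>0$.

Now take any $V$ with $s=L-\mathcal J(V)>0$, and let $V'$ be as in Lemma A.4. If $\mathcal J(V)\ge10$, then (13) gives $q_\delta\ge c_1c_2\,s\,\mathcal R(V)$. If $\mathcal J(V)<10$, then $V'=V_0$, and $q_\delta\ge c_3L\mathcal R_0\ge c_2c_3\,s\,\mathcal R(V)$. Taking the supremum over $V$ proves (5).

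**Fixed individual.** The cost is now $R_x=\mathcal R_x(hh^\top)$. Lemmas A.3 and A.4 apply to $\mathcal R_x$, since their proofs only need $P$ to be nonzero and positive semidefinite. For $r>\mathcal U_x$, Lemma A.3 gives $\Pr(R_x\ge r)<e^{-L}$. Hence $q_\delta(x)\le\mathcal U_x$.

Conversely, let $\mathcal J(V)\le L$ and take $V'$ from Lemma A.4. If $\mathcal J(V)\ge10$, then $\Pr(R_x\ge c_1\mathcal R_x(V'))\ge\frac{p_0}{2}e^{10-L}>\delta$. Otherwise $V'=V_0$, and Lemma A.2 gives $\Pr(R_x\ge25^{-8}\mathcal R_x(V_0))>1/2$. In both cases $q_\delta(x)\ge c\,\mathcal R_x(V)$. ∎

### A.3 Proof of Theorems 4.4 and 4.9

**Lemma A.5 (Gaussian Concentration; Boucheron et al., 2013, Theorems 3.20, 5.5 and 5.6).** *Let $X$ be an $\ell$-Lipschitz function of a standard Gaussian vector. Then, for $t\in\mathbb R$ and $s>0$,*

$$
\operatorname{Var}X\le\ell^2,\qquad \mathbb Ee^{t(X-\mathbb EX)}\le e^{t^2\ell^2/2},\qquad \Pr(|X-\mathbb EX|\ge s)\le2e^{-s^2/(2\ell^2)}.
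$$

**Lemma A.6 (Quantiles of a Scale Mixture).** *Let $W$ be bounded and independent of $Z$, let $\delta\in(0,1)$, and put $\kappa_\delta=-\chi_\delta T'(\chi_\delta)/\delta$. The $(1-\delta)$-quantile $\tilde q_\delta$ of $Z^2e^W$ satisfies*

$$
\chi_\delta\big(\mathbb Ee^{-W}\big)^{-1}\le\tilde q_\delta\le\chi_\delta\big(\mathbb Ee^{\kappa_\delta W}\big)^{1/\kappa_\delta}.
$$

*Moreover, $\chi_\delta/2\le\kappa_\delta\le\ln(e/\delta)$.*

*Proof.* The density of $Z^2$ is decreasing, so $T$ is convex. Hence $\Pr(Z^2e^W>t)\ge T(t\,\mathbb Ee^{-W})$, which gives the lower bound.

The density of $\ln Z^2$ is proportional to $\exp(y/2-e^y/2)$ and is log-concave. Its survival function $y\mapsto T(e^y)$ is therefore log-concave too. The tangent line to its logarithm at $y=\ln\chi_\delta$ gives $T(\chi_\delta s)\le\delta s^{-\kappa_\delta}$ for all $s>0$. Thus

$$
\Pr(Z^2e^W>\chi_\delta s)\le\delta\, s^{-\kappa_\delta}\,\mathbb Ee^{\kappa_\delta W},
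$$

which gives the upper bound.

Finally, the normal hazard rate at $z>0$ lies in $[z,z+1/z]$. So $\chi_\delta/2\le\kappa_\delta\le(1+\chi_\delta)/2$, and $\chi_\delta\le2\ln(1/\delta)$ by (8). ∎

**Lemma A.7 (First-Order Cancellation).** *Let $F_1,F_2,F_3\ge0$ be $n^{-1/2}$-Lipschitz functions of a standard Gaussian vector independent of $Z$, with $\mathbb EF_i^2=1$. For $\vartheta\in[0,1]$, let*

$$
R=\frac{F_1^2}{F_2^2}\Big(\vartheta+\frac{1-\vartheta}{F_2^2F_3^2}\Big)^{-2},
$$

*defined arbitrarily in $[0,\infty]$ where some $F_i$ vanishes. If $\delta\le1/2$ and $n\ge CL$, then the $(1-\delta)$-quantile $q$ of $Z^2R$ satisfies $|q/\chi_\delta-1|\le CL/n$.*

*Proof.* Write $\mathbf F=(F_1,F_2,F_3)$, and write $\ln R=\Psi(\mathbf F)$ on the cube $\mathcal Q=[1/2,3/2]^3$. We have $\Psi(\mathbf 1)=0$. By compactness, the first two derivatives of $\Psi$ are bounded on $\mathcal Q$, uniformly in $\vartheta$. Let $W$ be the value of $\Psi$ at the Euclidean projection of $\mathbf F$ onto $\mathcal Q$. It is a bounded, $Cn^{-1/2}$-Lipschitz function of the Gaussian vector.

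**The mean of $W$.** We have

$$
\big|W-\nabla\Psi(\mathbf 1)^\top(\mathbf F-\mathbf 1)\big|\le C\|\mathbf F-\mathbf 1\|^2.
$$

Inside $\mathcal Q$ this is Taylor's theorem. Outside $\mathcal Q$ it holds because $W$ is bounded and $\|\mathbf F-\mathbf 1\|\ge1/2$.

By Lemma A.5, $1-1/n\le\mathbb EF_i\le1$. Hence $\mathbb E(F_i-1)^2=2(1-\mathbb EF_i)\le2/n$, and so $|\mathbb EW|\le C/n$.

**The quantiles of $Z^2e^W$.** Lemma A.5 now gives $\ln\mathbb Ee^{tW}\le C(|t|+t^2)/n$ for all real $t$. By Lemma A.6,

$$
\big|\ln(\tilde q_{\delta'}/\chi_{\delta'})\big|\le CL/n\qquad\text{for all }\delta'\in[\delta/2,\,3\delta/2].\tag{14}
$$

**Removing the projection.** For $n\ge4$, Lemma A.5 gives $\Pr(\mathbf F\notin\mathcal Q)\le\eta:=6e^{-n/32}$. For $n\ge768L$,

$$
\eta/\delta\le6e^{-n/64}\le384/n\le1/2.
$$

Since $R=e^W$ when $\mathbf F\in\mathcal Q$, we have $\tilde q_{\delta+\eta}\le q\le\tilde q_{\delta-\eta}$.

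Finally, $d\ln\chi_{\delta'}/d\ln\delta'=-1/\kappa_{\delta'}$, and $\kappa_{\delta'}\ge\chi_{3/4}/2$ for $\delta'\le3/4$. So $|\ln(\chi_{\delta\pm\eta}/\chi_\delta)|\le C/n$. Combining this with (14) and exponentiating proves the lemma. ∎

*Proof of Theorem 4.4.* In the notation of Section A.1, $h=\|(a_1,\dots,a_M)\|\,u+g$. This is a $1$-Lipschitz function of a standard Gaussian vector in $\mathbb R^M\times u^\perp$. Set

$$
F_1=\frac{\|P^{1/2}h\|}{\sqrt{m(P)}},\qquad F_2=\frac{\|K^{1/2}h\|}{\sqrt{m(K)}},\qquad \vartheta=\Big(1+\frac{\lambda M}{\sigma^2m(K)}\Big)^{-1}.
$$

Set $F_3=\sqrt{Q/M}$ if $\lambda>0$, and $F_3=1$ if $\lambda=0$. These functions satisfy the hypotheses of Lemma A.7, and the variable $R$ there equals $\mathcal R(hh^\top)/\mathcal R_0$. This proves (6).

For the bound on $n_0$, note that $\Gamma$ is a multiple of $\Lambda+\tau I$. As $s$ ranges over the eigenvalues of $\Lambda$, the eigenvalues of $P$ and $K$ are proportional to $s^2/(s+\tau)^2$ and $s/(s+\tau)^2$. The logarithms of both are $2$-Lipschitz in $\ln s$. Hence $P$ and $K$ have condition number at most $\operatorname{cond}(\Lambda)^2$. Since $m(B)$ is at least $M+d-1$ times the smallest eigenvalue of $B$, the bound follows. ∎

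*Proof of Theorem 4.9.* The vector $v$ is a positive multiple of $Gh$. For a rejected individual, an action $a$ therefore succeeds exactly when $a^\top Gh\ge|x^\top Gh|$. Since $\Omega$ is a cone, the optimal cost is

$$
\frac{(x^\top Gh)^2}{F(h)^2}=Z^2\,\frac{h^\top Ph}{F(h)^2},
$$

which is infinite when $F(h)=0$. Rejection is the event $Z<0$, and this event is independent of $(Z^2,h)$.

The function $F$ is nonnegative and $\ell_\Omega$-Lipschitz. The first claim follows from Lemma A.7 with $F_1$ as above, $F_2=F(h)/\sqrt{\mathbb EF(h)^2}$, $F_3=1$ and $\vartheta=1$.

Since $F^2$ is convex, Jensen's inequality in $g$ gives $\mathbb EF(h)^2\ge\mathbb EF(\sqrt Q\,u)^2=MF(u)^2$. ∎

### A.4 Proof of Corollary 4.5

The cost is largest at $\lambda=0$, where $\mathcal R_0=\mathcal A_{M,N}$ and $n=n_0$. From the definitions,

$$
\mathcal A_{M,N}=\mathcal A_N+\frac{d_{\rm eff}\,(\mathcal H_N-\mathcal A_N)}{M-1+d_{\rm eff}}.
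$$

By Theorem 4.4, it remains to bound the first term $\mathcal A_N$.

Choose a vector from an orthonormal eigenbasis of $\Lambda$, with probability equal to its squared inner product with $w/\|w\|$, and let $s$ be its eigenvalue. Put $b=\mathbb Es^{-1}$ and $\phi=s/(s+\tau)$. Then

$$
\mathcal A=\mathbb Es\ge\frac1b,\qquad \frac{\mathcal B}{N+1}=2\tau(\mathcal Ab-1),\qquad \mathcal A_N=\frac{\mathbb E[s\phi^2]}{\mathbb E\phi^2}.
$$

We use the identity

$$
\Big(s-\frac1b\Big)(1-\phi^2)=\Big(1-\frac1{bs}\Big)\cdot\tau\phi(1+\phi).
$$

Both factors on the right are nondecreasing in $s$, and the first has mean zero. By Chebyshev's association inequality, their product has nonnegative mean. Hence $\mathbb E[(s-1/b)\phi^2]\le\mathcal A-1/b$.

Jensen's inequality in $1/s$ gives $\mathbb E\phi^2\ge(1+\tau b)^{-2}$. Therefore

$$
\mathcal A_N\le\frac1b+\Big(\mathcal A-\frac1b\Big)(1+\tau b)^2=\mathcal A+\frac{\mathcal B}{N+1}\Big(1+\frac{\tau b}{2}\Big).\qquad∎
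$$

### A.5 Proof of Theorem 4.6

We treat a general law of the demonstrations first. All estimates below are uniform in sufficiently large $N$. Define

$$
\psi(z)=\ln\frac{z^\top\Lambda z}{\|z\|^2},\qquad \Xi=\operatorname{Cov}(\Lambda^{-1}y_1x_1),\qquad \mathcal T(y)=T(e^y).
$$

Given the context, the cost exceeds $e^t$ with probability $\mathcal T(t-\psi(v))$. We read this as $0$ when $v=0$.

**Expansion of the tail.** Write $v=w_N+\zeta$, where $w_N=\Gamma^{-1}\Lambda w=w+O(1/N)$. The vector $\zeta$ is an average of $M$ centered i.i.d. vectors with bounded fourth moment. Its covariance is $\Xi_N/M$ with $\Xi_N=\Xi+O(1/N)$. Its third moment tensor and $\mathbb E\|\zeta\|^4$ are both $O(M^{-2})$.

For $t$ in a bounded interval, $\mathcal T(t-\psi(w_N+\zeta))$ differs from its cubic Taylor polynomial in $\zeta$ by $O(\|\zeta\|^4)$. For $\|\zeta\|\le\|w\|/4$, this follows from smoothness. For larger $\zeta$, it holds because the function is bounded and the polynomial is $O(\|\zeta\|^3)$.

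Put $y=t-\psi(w_N)$ and take expectations:

$$
\Pr\big(\|\delta^*_{\rm ICL}\|^2>e^t\big)=\mathcal T(y)+\frac{\alpha_N\mathcal T''(y)-\beta_N\mathcal T'(y)}{2M}+O(M^{-2}).
$$

Here $\alpha_N=\nabla\psi(w_N)^\top\Xi_N\nabla\psi(w_N)$ and $\beta_N=\operatorname{tr}\big(\Xi_N\nabla^2\psi(w_N)\big)$.

**Inversion.** We have $\mathcal T'<0$ and $\mathcal T''(y)/\mathcal T'(y)=(1-e^y)/2$. At $y=\ln\chi_\delta+\Delta$ with $\Delta=O(1/M)$, the tail probability is therefore

$$
\delta+\mathcal T'(\ln\chi_\delta)\,(\Delta-\Delta_0)+O(M^{-2}),\qquad \Delta_0=\frac1M\Big(\frac{\beta_N}2+\frac{\chi_\delta-1}{4}\alpha_N\Big).
$$

For a large enough fixed $C'$ and large $M$, the values at $\Delta=\Delta_0\pm C'M^{-2}$ lie on opposite sides of $\delta$. Hence

$$
q_\delta=\chi_\delta\, e^{\psi(w_N)}\big(1+\Delta_0+O(M^{-2})\big).
$$

In the notation of Section A.4, $\phi^2=1-2\tau/s+O(\tau^2)$. So $e^{\psi(w_N)}=\mathcal A_N=\mathcal A+\mathcal B/N+O(N^{-2})$. Since $(MN)^{-1}\le M^{-2}+N^{-2}$, we obtain (7) with

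$$
\mathcal D=\mathcal A\left[\frac12\operatorname{tr}\big(\Xi\,\nabla^2\psi(w)\big)+\frac{\chi_\delta-1}{4}\,\nabla\psi(w)^\top\Xi\,\nabla\psi(w)\right].\tag{15}
$$

**Gaussian demonstrations.** In this case $\Xi=\sigma^2\Lambda^{-1}+ww^\top$, and

$$
\nabla\psi(w)=\frac{2\Lambda w}{\sigma^2}-\frac{2w}{\|w\|^2},\qquad 
\nabla^2\psi(w)=\frac{2\Lambda}{\sigma^2}-\frac{4\Lambda ww^\top\Lambda}{\sigma^4}-\frac{2I}{\|w\|^2}+\frac{4ww^\top}{\|w\|^4}.
$$

Both $w^\top\nabla\psi(w)$ and $w^\top\nabla^2\psi(w)\,w$ vanish. With $\gamma=\mathcal B/(2\operatorname{tr}\Lambda)$, we get

$$
\nabla\psi^\top\Xi\,\nabla\psi=4\gamma,\qquad \operatorname{tr}(\Xi\,\nabla^2\psi)=2\big(d-\mathcal A\operatorname{tr}(\Lambda^{-1})\big)+4\gamma.
$$

Substituting in (15) gives the stated value of $\mathcal D$. ∎

### A.6 Proof of Proposition 4.7

Let $d=k+1$, $\Lambda=\operatorname{diag}(I_k,\,M/\delta^2)$ and $w=e_d$. Then $u=e_d$, $P=I$ and $K=\operatorname{diag}(I_k,\,\delta^2/M)$. Hence

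$$
n=k+\delta^2,\qquad \mathcal R_0=\frac{M+k}{k+\delta^2}\le\frac{2M}{k}.
$$

For $s\in\{1,2\}$, take $V_s=\operatorname{diag}(\delta^{s/k}I_k,\,M)$. By (12) and (4),

$$
\mathcal J(V_s)=\frac k2\,j(\delta^{s/k})\le\frac s2\ln\frac1\delta,\qquad 
\mathcal R(V_s)\ge\frac{M}{k\delta^{s/k}+\delta^2}\ge\frac{\mathcal R_0}{4}\,\delta^{-s/k}.
$$

Thus $L-\mathcal J(V_1)\ge L/2$ and $L-\mathcal J(V_2)\ge1$. The lower bound in Theorem 4.2 completes the proof. ∎
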